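# Consistency of Tuning via Variable Selection Stability: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kappa selection criterion of Sun, Wang and Fang (2013) tunes a penalized regression by asking two halves of the data to select the same variables. This article derives their consistency theorems, for fixed and diverging dimensions together, from one inequality: a method that selects each of $p$ variables with probability at least $c$ has stability at most $1-c/p$. Like the original proof, the derivation replaces an average over many splits by its expectation. That step is valid for fresh subsamples but not for splits of one sample, and a counterexample shows that the main theorem, read literally, is false. For splits of one sample, consistency is then proved for the standard penalties and, under further regularity conditions, for every nonrandom penalty.

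## 1. Introduction

Penalized regression recovers the informative variables only if its tuning parameter lies in a suitable range, and that range must be found from the data. One way to find it is to look for selections that are reproduced across samples. Bach (2008), Meinshausen and Bühlmann (2010), and Shah and Samworth (2013) used this principle to choose variables. Sun, Wang and Fang (2013), henceforth SWF, used it to choose the tuning parameter. Their main theorem asserts that the tuned method is selection consistent.

The difficulty is to exclude tuning parameters that are too small. SWF divide them into two ranges. In one range the fits often contain every variable, and in the other a particular noise variable is sometimes selected and sometimes omitted. Each range has its own uniform estimate, and both are redone for diverging dimensions. Fang, Wang and Sun (2013) give a brief argument for a related criterion, which they describe as heuristic. I know of no other proof.

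This article removes the division into ranges by letting one sample choose the variable on which the other is tested. The resulting inequality needs only a lower bound on selection probabilities. Related bounds for the stability index of Nogueira, Sechidis and Brown (2018), due to Q. Sun and Melikechi (2026), use probabilities bounded away from both zero and one. Two elementary ingredients are taken from SWF and reproved here: the bound $\kappa\le1-1/p$ for unequal sets, and the use of Markov's inequality to exclude large tuning parameters.

One qualification is necessary. The proof of SWF uses an averaging law, (7) below, that does not hold for repeated splits of one sample. Theorem 1 is their main theorem with this law made an explicit hypothesis. The hypothesis cannot simply be deleted, because the resulting statement is false (Proposition 1). Theorem 3 gives conditions under which it can be deleted.

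Sections 2 and 3 describe the model and the criterion, Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the short proof. Appendix B, which that proof does not use, treats splits of one sample.

## 2. Penalized Least Squares Regression

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with
$$y_i=x_i^T\beta+\xi_i,\qquad \xi_i\mid x_i\sim N(0,\sigma^2),\qquad \sigma>0.$$
Write $[p]=\{1,\dots,p\}$. The informative set $\mathcal A_T=\{j:\beta_j\ne0\}$ is neither empty nor all of $[p]$. On a sample $z$ of size $k$, the penalized estimate is
$$\operatorname*{argmin}_{\theta}\ \frac1k\sum_{i=1}^k(y_i-x_i^T\theta)^2+\sum_{j=1}^p p_\lambda(|\theta_j|),\tag{1}$$
with ties broken by a fixed rule applied to the set of minimizers. Its support is the active set $\Psi(z;\lambda)$, also written $\widehat{\mathcal A}_\lambda$.

The lasso (Tibshirani, 1996), the SCAD (Fan and Li, 2001), and the truncated $l_1$ penalty $\lambda\min(1,|\theta_j|)$ (Shen, Pan and Zhu, 2012) are all $\lambda$-Lipschitz in each coordinate. The adaptive lasso (Zou, 2006) uses $\lambda|\theta_j|/|\check\beta_j|$, where $\check\beta$ is an initial estimate computed from $z$.

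## 3. Tuning via Variable Selection Stability

### 3.1 Variable Selection Stability

For $\mathcal A_1,\mathcal A_2\subset[p]$ with $a_i=|\mathcal A_i|/p$, the kappa coefficient of Cohen (1960) can be written as
$$\kappa(\mathcal A_1,\mathcal A_2)=1-\frac{|\mathcal A_1\triangle\mathcal A_2|/p}{a_1(1-a_2)+a_2(1-a_1)}\in[-1,1].\tag{2}$$
The denominator vanishes only when both sets are empty or both equal $[p]$. In those cases SWF set $\kappa=-1$.

**Definition 1.** Let $m=\lfloor n/2\rfloor$, and let $Z_1,Z_2$ be independent samples of size $m$. The stability at $\lambda$ is
$$s(\lambda)=E\,\kappa\big(\Psi(Z_1;\lambda),\Psi(Z_2;\lambda)\big).$$

### 3.2 Kappa Selection Criterion

Let $\alpha_n\to0$ be positive, and let $\Lambda_n\subset(0,\infty)$ be a finite grid of any size. Theorems 1 and 3 also allow infinite $\Lambda_n$, provided the extrema in Step 4 exist.

*Algorithm 1 (SWF).*

*Step 1.* Split the sample uniformly at random into disjoint subsamples $z_1^{*b},z_2^{*b}$ of size $m$.

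*Step 2.* Compute $\kappa_b(\lambda)=\kappa\big(\Psi(z_1^{*b};\lambda),\Psi(z_2^{*b};\lambda)\big)$.

*Step 3.* Repeat with independently chosen splits for $b=1,\dots,B$, and put $\hat s(\lambda)=B^{-1}\sum_b\kappa_b(\lambda)$.

*Step 4.* Fit the whole sample at
$$\hat\lambda_n=\min\Big\{\lambda\in\Lambda_n:\ \hat s(\lambda)\ge(1-\alpha_n)\max_{\lambda'\in\Lambda_n}\hat s(\lambda')\Big\}.$$
If the maximum is not positive, the choice may be arbitrary.

## 4. Asymptotic Selection Consistency

Write $a_n\prec b_n$ when $a_n/b_n\to0$. The tuned method is *selection consistent* if
$$\lim_{n\to\infty}\liminf_{B\to\infty}P(\widehat{\mathcal A}_{\hat\lambda_n}=\mathcal A_T)=1.$$
I keep three conventions that are implicit in the proof of SWF. The value $\lambda_n^*$ below belongs to $\Lambda_n$. The assumed bounds hold both for the fit to $n$ observations and for the fit to $m$ observations. All events considered are measurable.

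### 4.1 Consistency with Fixed $p$

The two assumptions are those of SWF.

*Assumption 1.* There are positive sequences $r_n,s_n$ such that $P(\widehat{\mathcal A}_{\lambda_n}=\mathcal A_T)\to1$ whenever $r_n\prec\lambda_n\prec s_n$. One such sequence $\lambda_n^*$ satisfies $P(\widehat{\mathcal A}_{\lambda_n^*}=\mathcal A_T)\ge1-\epsilon_n$ with $\epsilon_n\to0$. For each $\lambda_0>0$ and all large $n$,
$$P\big(\widehat{\mathcal A}_\lambda=\mathcal A_T\text{ for all }\lambda\in[\lambda_0r_n,\lambda_n^*]\big)\ge1-c_0(\lambda_0),\tag{3}$$
where $c_0(\lambda_0)\to0$ as $\lambda_0\to\infty$.

*Assumption 2.* For each $\lambda_0>0$ and all large $n$,
$$\min_{j\in\mathcal A_T}P\big(j\in\widehat{\mathcal A}_\lambda\text{ for all }\lambda\le\lambda_0r_n\big)\ge1-\zeta_n,\tag{4}$$
$$\min_{j\notin\mathcal A_T}P\big(j\in\widehat{\mathcal A}_\lambda\text{ for all }\lambda\le\lambda_0r_n\big)\ge c_1(\lambda_0)>0,\tag{5}$$
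$$\max_{j\notin\mathcal A_T}P\big(j\notin\widehat{\mathcal A}_\lambda\text{ for all }\lambda\ge\lambda_0r_n\big)\ge c_2(\lambda_0)>0,\tag{6}$$
where $\zeta_n\to0$, and $c_1(\lambda_0)\to1$ as $\lambda_0\to0$.

SWF also use the *averaging law*: for fixed $n$ and bounded $h$,
$$\frac1B\sum_{b=1}^Bh(z_1^{*b},z_2^{*b})\longrightarrow E\,h(Z_1,Z_2)\quad\text{in probability as }B\to\infty.\tag{7}$$
They apply it to suprema of $\kappa$, citing the strong law for U-statistics. The law holds if Step 1 is idealized to draw fresh independent subsamples for each $b$. When one sample is split repeatedly, the limit is instead the conditional expectation given that sample.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and the averaging law (7) hold, and that $\epsilon_n\prec\alpha_n$. Then every base method $\Psi$, whether or not it has the form (1), is selection consistent when tuned by $\hat\lambda_n$.*

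For finite grids, the proof uses neither (6), nor the condition $c_1(\lambda_0)\to1$, nor the simultaneity over $\lambda$ inside (4) and (5).

### 4.2 Consistency with Diverging $p_n$

Now $p=p_n$ and $\mathcal A_T$ may vary with $n$.

*Assumption 1a.* Assumption 1 holds with $c_{0n}(\lambda_0)$ in place of $c_0(\lambda_0)$, where $\lim_{\lambda_0\to\infty}\limsup_n c_{0n}(\lambda_0)=0$.

*Assumption 2a.* Inequalities (4) and (5) hold with $\zeta_n\to0$ and with $c_{1n}(\lambda_0)$ in place of $c_1(\lambda_0)$.

**Theorem 2.** *Suppose that Assumptions 1a and 2a and (7) hold, and that $\epsilon_n\prec\alpha_n\prec c_{1n}(\lambda_0)/p_n$ for each $\lambda_0>0$. Then every base method is selection consistent when tuned by $\hat\lambda_n$.*

Apart from (7), these conditions follow from those of Theorem 2 in SWF. That theorem requires, among other things, an analogue of (6), the rate $p_n\zeta_n\to0$, and $\alpha_n\prec p_n^{-1}\inf c_{1n}\inf c_{2n}$.

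### 4.3 Consistency with a Single Training Sample

In this subsection Algorithm 1 is run exactly as written, and (7) is not assumed. Assumptions 1 and 2 are then insufficient.

**Proposition 1.** *There are a model with $p=3$ and an adaptive lasso with a root-$n$ consistent initial estimate that satisfy Assumptions 1 and 2 and have the following property. If $1/m\in\Lambda_n$ and $\epsilon_n\prec\alpha_n$, then*
$$\limsup_{n\to\infty}\ \sup_B\ P(\widehat{\mathcal A}_{\hat\lambda_n}=\mathcal A_T)\le\tfrac45.$$

The initial estimate is artificial, although the framework of SWF permits it. It depends on a sample minimum, a familiar cause of failure for resampling (Bickel and Freedman, 1981). The usual methods do not fail in this way.

**Theorem 3.** *Let $p$ be fixed, $E\|x_1\|^4<\infty$, and $C=Ex_1x_1^T$ nonsingular. Suppose that Assumptions 1 and 2 hold, that $\epsilon_n\prec\alpha_n$, and that either*

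*(a) the penalty $p_\lambda$ depends on neither the data nor the sample size, $x_1$ has a density, and $r_n=n^{-\nu}$ for some $\nu>0$; or*

*(b) the method is the lasso, the SCAD or the truncated $l_1$ regression with $r_n=n^{-1/2}$, or the adaptive lasso with the least squares initial estimate and $r_n=n^{-1}$.*

*Then the method (1), tuned by Algorithm 1, is selection consistent.*

## 5. Discussion

Small tuning parameters are rejected for one reason. A high kappa score requires the fits to agree on omitting some variable, and at small $\lambda$ no variable is reliably omitted. Lemma 1 expresses this for independent samples. With a single sample the same property must hold conditionally on the data, which the unconditional bounds of Assumption 2 do not guarantee.

Two cases remain undecided here for splits of one sample: nonrandom penalties outside the conditions of Theorem 3, and diverging dimensions.

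## Appendix A. Proofs of Theorems 1 and 2

**Lemma 1.** *(i) If $\mathcal A_1\ne\mathcal A_2$, or if either set equals $[p]$, then $\kappa(\mathcal A_1,\mathcal A_2)\le1-1/p$.*

*(ii) For every $\lambda$,*
$$s(\lambda)\le1-\frac1p\min_{j\in[p]}P\big(j\in\Psi(Z_2;\lambda)\big).$$

**Proof of Lemma 1.** (i) For unequal sets, the fraction in (2) has numerator at least $1/p$ and denominator at most $1$. If both sets equal $[p]$, then $\kappa=-1$.

(ii) Put $\mathcal A_i=\Psi(Z_i;\lambda)$. Let $J$ be the first variable missing from $\mathcal A_1$, with $J=1$ if none is missing. If $J\in\mathcal A_2$, then (i) gives $\kappa\le1-1/p$. Since $J$ is independent of $\mathcal A_2$, this happens with probability at least $\min_jP(j\in\mathcal A_2)$. ∎

**Proof of Theorems 1 and 2.** For finite grids, Theorem 1 is the case of Theorem 2 in which $p_n,c_{0n},c_{1n}$ do not depend on $n$.

At $\lambda_n^*$, both fits in a pair equal $\mathcal A_T$ with probability at least $1-2\epsilon_n$, and then $\kappa=1$. Since $\kappa\ge-1$, we get $E(1-\hat s(\lambda_n^*))\le4\epsilon_n$. By Markov's inequality, $\hat s(\lambda_n^*)\ge1-\alpha_n$ except with probability at most $4\epsilon_n/\alpha_n$. In that case Step 4 gives $\hat\lambda_n\le\lambda_n^*$ and $\hat s(\hat\lambda_n)\ge(1-\alpha_n)^2\ge1-2\alpha_n$. Hence, by (3), for fixed $\lambda_0$ and large $n$,
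$$P(\widehat{\mathcal A}_{\hat\lambda_n}\ne\mathcal A_T)\le\frac{4\epsilon_n}{\alpha_n}+c_{0n}(\lambda_0)+P\big(\hat s(\lambda)\ge1-2\alpha_n\text{ for some }\lambda\in\Lambda_n,\ \lambda\le\lambda_0r_n\big).\tag{8}$$
For large $n$ and every $\lambda\le\lambda_0r_n$, Lemma 1(ii), (4) and (5) give
$$s(\lambda)\le1-\frac{\min\{1-\zeta_n,\ c_{1n}(\lambda_0)\}}{p_n}<1-2\alpha_n.$$
By (7), $\hat s(\lambda)\to s(\lambda)$ in probability at each grid point, so the last term of (8) vanishes as $B\to\infty$. Now let $n\to\infty$, and then $\lambda_0\to\infty$. ∎

*Infinite $\Lambda_n$ in Theorem 1.* Only the last term of (8) needs attention, and for this the two events used by SWF can be merged. Choose $\tau<\lambda_0$ with $p(1-c_1(\tau))<c_1(\lambda_0)/2$, and let $j$ attain the maximum in (6) at $\tau$. Consider the event that

- the first fit omits $j$ for all $\lambda\ge\tau r_n$, and
- the second fit contains $j$ for all $\lambda\le\lambda_0r_n$ and equals $[p]$ for all $\lambda\le\tau r_n$.

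By independence and a union bound, its probability is at least $c_2(\tau)c_1(\lambda_0)/2>2p\alpha_n$ for large $n$. On this event, Lemma 1(i) gives $\kappa\le1-1/p$ for all $\lambda\le\lambda_0r_n$. Applying (7) to its indicator shows that the last term of (8) again vanishes. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Let $x_i$ be uniform on the six signed coordinate vectors of $\mathbb R^3$, with $\beta=(1,0,0)^T$ and $\sigma=1$. The density $f$ of $y_i$ is a mixture of unit-variance normal densities, so $0<f(0)<0.4$. On a sample of size $k$, put
$$g_j=\frac1k\sum_ix_{ij}y_i,\qquad \mu=\min_i|y_i|,\qquad (t_1,t_2,t_3)=\Big(\frac23,\ \mu,\ \frac1{k^2\mu}\Big).$$
Take $\check\beta_j=t_j/(2g_j)$, with $\check\beta_j=1$ if $g_j=0$. Almost surely, $g_j=0$ exactly when design column $j$ is zero, which has probability $(2/3)^k$.

The pair $(kt_2,kt_3)$ converges in law to $(W,1/W)$, where $W$ is exponential with rate $2f(0)$. Also $g_1=1/3+O_P(k^{-1/2})$, while $\sqrt k\,g_2$ and $\sqrt k\,g_3$ have nondegenerate normal limits. Thus $\check\beta-\beta=O_P(k^{-1/2})$.

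The design columns are orthogonal, so (1) is solved by soft thresholding, and $j$ is selected exactly when $\lambda<2|g_j\check\beta_j|$. When no column is zero, this gives
$$\widehat{\mathcal A}_\lambda=\{j:\lambda<t_j\}.\tag{9}$$
For $k=n$ and for $k=m$, each of $nt_2$ and $nt_3$ has a continuous limit law on $(0,\infty)$ with full support. Assumptions 1 and 2 therefore follow from (9), with $r_n=1/n$ and $s_n=n^{-1/2}$. Any admissible $\epsilon_n$ is at least $(2/3)^m$, because a half-sample whose first column is zero omits variable 1.

Now consider the event $\mathcal E=\{\min_{i\le n}|y_i|>1/m\}$. Its probability tends to $e^{-4f(0)}>1/5$. On $\mathcal E$, every half-sample has $t_3<1/m<t_2$. It therefore selects $\{1,2\}$ at $\lambda=1/m$, unless it has a zero column.

The fraction of splits with a zero column in either half has mean at most $6\epsilon_n$. It exceeds $\alpha_n/2$ with probability at most $12\epsilon_n/\alpha_n\to0$, whatever $B$ is. On the rest of $\mathcal E$ we have $\hat s(1/m)\ge1-\alpha_n$, so $\hat\lambda_n\le1/m$. There the whole sample has no zero column and has $t_2>1/m$. By (9), it selects the noise variable 2. ∎

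The next proof uses the central limit theorem in total variation (Prohorov, 1952; see Bally and Caramellino, 2016, Section 2). It states that if $U_i\in\mathbb R^d$ are independent and identically distributed with mean zero and identity covariance, and some partial sum has a density, then $k^{-1/2}\sum_{i\le k}U_i\to N(0,I)$ in total variation. The normal limit for subsample means is classical (Hájek, 1960), and the form needed is derived below. Bach (2008) showed that the lasso at rate $n^{-1/2}$ selects all variables with positive limiting probability; the proof establishes a conditional statement of this kind.

**Proof of Theorem 3.** Inequality (8) was derived without (7), so it suffices to control its last term for fixed $\lambda_0$.

Call a sample *saturated* if its active set is $[p]$ for every $\lambda\le\lambda_0r_n$. Let $F$ be the fraction of $z_1^{*1},\dots,z_1^{*B}$ that are saturated, and let $\pi_n(L)$ be the probability that none of the first $L$ is saturated. By Lemma 1(i), $\hat s(\lambda)\le1-F/p$ for all $\lambda\le\lambda_0r_n$. Exchangeability of the splits gives
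$$P(z_1^{*b}\text{ is saturated},\ F\le t)=E\big(F\,1\{F\le t\}\big)\le t.$$
For $B\ge L$, the last term of (8) is therefore at most
$$P(F\le2p\alpha_n)\le\pi_n(L)+2Lp\alpha_n.$$
It remains to show that $\lim_{L\to\infty}\limsup_n\pi_n(L)=0$.

*The limit of the half-samples.* Standardize the moments by writing
$$T_i=(x_ix_i^T,\ x_iy_i)=ET_1+\Gamma U_i,$$
where $\Gamma$ is linear and injective, and $U_i\in\mathbb R^d$ has mean zero and identity covariance. For an index set $S$, put $V_S=\sqrt n\,|S|^{-1}\sum_{i\in S}U_i$. For given $n$, this vector determines the objective (1) on $S$ up to an additive constant, whatever the size of $S$.

Let $S_b$ index $z_1^{*b}$. The sets $S_1,\dots,S_L$ cut the sample into $2^L$ cells, whose proportions tend in probability to $2^{-L}$. Given the splits, the standardized cell sums are independent and asymptotically standard normal. The vectors $V_{S_b}$ are linear functions of these sums. Their covariances $n|S_b\cap S_{b'}|m^{-2}I$ tend to $2I$ if $b=b'$ and to $I$ otherwise. Hence, in law,
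$$(V_{S_1},\dots,V_{S_L})\longrightarrow(G+D_1,\dots,G+D_L),\tag{10}$$
where $G,D_1,\dots,D_L$ are independent $N(0,I)$ vectors.

In case (a), the sum $T_1+\dots+T_p=(X^TX,X^Ty)$ has a density, where $X$ is the square design of the first $p$ observations. Indeed, $X$ has a density, the map $X\mapsto X^TX$ into symmetric matrices is a submersion at invertible $X$, and $X^Ty$ is nondegenerate normal given such an $X$. The cell sums thus converge in total variation. So does (10), because its limiting covariance is nonsingular.

*A set that forces saturation.* For large $n$ we construct nonrandom sets $R_n$, inside a fixed ball $\{\|u\|\le\rho\}$ and of volume at least a fixed $v>0$, such that $V_S\in R_n$ implies saturation.

In case (a), choose $\tau<\lambda_0$ with $p(1-c_1(\tau))\le1/3$. Put $\delta=(\tau/\lambda_0)^{1/\nu}$ and $k=\lfloor\delta n\rfloor$, so that $\tau r_k\ge\lambda_0r_n$. By (4) and (5) at sample size $k$, the first $k$ observations are saturated with probability at least $2/3-o(1)$. Their vector $V_{\{1,\dots,k\}}$ converges in total variation to $N(0,I/\delta)$. The set of saturating values of $V_S$ therefore has measure at least $1/2$ under this normal law, for large $n$. Intersect it with a fixed ball of measure $3/4$ to obtain $R_n$. Its volume is bounded below because the normal density is bounded.

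In case (b), let $\gamma$ be half the smallest eigenvalue of $C$, and put $K=\max(1,\lambda_0\sqrt p/\gamma)$. Write $Q=|S|^{-1}\sum_{i\in S}x_ix_i^T$, and let $\tilde\beta$ be the least squares estimate on $S$. Suppose that
$$\lambda_{\min}(Q)\ge\gamma\qquad\text{and}\qquad\min_j|\tilde\beta_j|>K/\sqrt n.\tag{11}$$
For $\lambda\le\lambda_0r_n$, each of the four penalties is then $(\lambda_0/\sqrt n)$-Lipschitz in every coordinate. Comparing (1) at its minimizer $\hat\beta$ and at $\tilde\beta$ gives
$$\gamma\|\hat\beta-\tilde\beta\|^2\le\lambda_0\sqrt{p/n}\,\|\hat\beta-\tilde\beta\|.$$
Thus $\|\hat\beta-\tilde\beta\|\le K/\sqrt n$, and the sample is saturated.

The vector $x_i\xi_i$ is centered and linear in $T_i$, so it equals $HU_i$ for a matrix $H$ with $HH^T=\sigma^2C$. In particular $H$ is onto, and there is a ball $R$ on which every coordinate of $C^{-1}Hu$ exceeds $K+1$. Uniformly over $V_S\in R$, we have $Q\to C$ and
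$$\sqrt n(\tilde\beta-\beta)=Q^{-1}HV_S=C^{-1}HV_S+o(1).$$
This gives (11) for large $n$, using the choice of $R$ when $\beta_j=0$ and $\tilde\beta_j\to\beta_j$ otherwise. Take $R_n=R$.

*Conclusion.* Let $\phi$ be the $N(0,I)$ density. Given $G$, the vectors $G+D_b$ fall in $R_n$ independently, each with probability at least
$$q(G)=v\min_{\|u\|\le\rho}\phi(u-G)>0.$$
Apply (10), using total variation in case (a) and the fact that $R$ is a fixed ball in case (b). It follows that
$$\limsup_{n\to\infty}\pi_n(L)\le E\big[(1-q(G))^L\big].$$
The right side tends to zero as $L\to\infty$ by dominated convergence. ∎
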